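# Learning and Inference with Frozen Gumbel Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mussmann and Ermon reduce sampling in a log-linear model to Maximum Inner Product Search by storing $m$ columns of Gumbel noise and reusing them for every query. Their guarantees hold for parameters chosen independently of this noise, which excludes the parameters that learning produces. We ask what holds at the learned parameter. We find that the exponential law behind their partition function estimate becomes an exact gamma law, whose shape counts the states tied for the maximum. It follows that the expected excess loss of learning $d$ parameters is at most $d/m$, whatever the features, the number of states and the convex regularizer. The constant 1 is optimal. For conditional models we determine the worst-case mean and exponential moments exactly, for every $d$ and $m$. We also prove an effective-dimension bound for Gaussian priors, and show that inexact optimization can cost a factor logarithmic in the number of states.

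## 1. Introduction

Each gradient step in fitting a log-linear model calls for samples from the current model. Mussmann & Ermon (2016) append Gumbel variables to the feature vectors and index the result for Maximum Inner Product Search (MIPS). One query then yields a sample and an unbiased estimate of the inverse partition function. The index is built once, so the noise is *frozen*.

These answers have the correct law at any parameter fixed in advance. A learner, however, computes each query from earlier answers, and ends at a parameter fitted to the stored noise. What is the law of the answers there, and how much noise must be stored for that parameter to be good? With $N$ states the learner has $Nm$ random numbers to overfit. One would expect the result to depend on $N$, or on the scale and conditioning of the features.

We show that the overfitting is governed by a single observable quantity, the number of ties in the final queries. Each tie adds one to the shape of a gamma distribution, and there are at most $d$ ties. This has three consequences.

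- For generic maximum likelihood problems, the inverse partition estimate at the learned parameter is biased by exactly the factor $1+d/m$. Counting ties removes the bias.
- Storing $d/\epsilon$ columns gives expected excess loss at most $\epsilon$ in every log-linear model. In the worst case, $d/\epsilon-d/2$ columns are necessary.
- Under a Gaussian prior, $d$ can be replaced by four times an effective dimension.

The finite-sample bounds previously available for this problem depend on norms of the features or parameters, and need strong convexity to reach the rate $1/m$ (Section 2.3.1). The bound $d/m$ needs neither. It also cannot be derived from uniform convergence, because it fails under adversarial choice among minimizers (Section 4.2).

## 2. Background

### 2.1. Log-linear Models

We let each column $j=1,\dots,m$ have its own set of at most $N$ states, with features $\phi_{ij}\in\mathbb R^d$. Write

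$$Z_j(\theta)=\sum_i e^{\theta\cdot\phi_{ij}},\qquad P_{j,\theta}(i)=e^{\theta\cdot\phi_{ij}}/Z_j(\theta).$$

In a *shared* model, $\phi_{ij}=\phi(x_i)$ and $Z_j(\theta)=Z_\theta$ for all $j$. This is the setting of Mussmann & Ermon (2016), with $m=kt$ in their notation. The general case also covers *conditional* models, such as multinomial logistic regression with one column per training input.

Learning minimizes

$$L(\theta)=\frac1m\sum_j\log Z_j(\theta)+r(\theta),\tag{1}$$

where $r:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex. Maximum likelihood corresponds to $r(\theta)=-\theta\cdot\mu$, with $\mu$ the mean feature vector of the data. A log-concave prior or a convex constraint adds a term to $r$.

Our only standing assumption is that the minimizers of $L$ form a nonempty bounded set. We fix a minimizer $\theta^*$ and call $\Delta(\theta)=L(\theta)-L(\theta^*)$ the *excess loss*. The data are fixed throughout, so $\Delta$ measures the cost of approximate computation.

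### 2.2. Gumbel and Gamma Variables

Let $G_{ij}$ be independent standard Gumbel variables, so that $E_{ij}=e^{-G_{ij}}$ are standard exponentials. Define

$$H_j(\theta)=\max_i\{\theta\cdot\phi_{ij}+G_{ij}\},\qquad Y_j(\theta)=Z_j(\theta)e^{-H_j(\theta)}=\min_i\frac{E_{ij}}{P_{j,\theta}(i)}.\tag{2}$$

**Lemma 2.1.** *Let $p$ be a positive probability vector and let $E_i$ be independent standard exponentials. Let $Y=\min_i E_i/p_i$ be attained at $I$. Then $I\sim p$, and $Y$ is a standard exponential independent of $I$. Given $(I,Y)$, the variables $E_i-p_iY$ for $i\ne I$ are independent standard exponentials.*

*Proof.* This is the exponential race form of the Gumbel-max property, together with memorylessness. See Maddison (2016). □

We write $\mathrm{Gamma}(k)$ for the law of a sum of $k$ independent standard exponentials.

**Lemma 2.2.** *Let $S_k\sim\mathrm{Gamma}(k)$, and let $\xi_0,\xi_1,\dots$ be standard exponentials, all independent. For $0<\eta<1$,*

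$$\mathbb E\log S_{1+k}=\mathbb E\log S_1+\sum_{l=1}^k\frac1l,\qquad \mathbb E\,S_{1+k}^{-\eta}=\Gamma(1-\eta)\prod_{l=1}^k\Big(1-\frac\eta l\Big).$$

*Moreover, $\log(1+S_k/\xi_0)$ has the law of $\sum_{l=1}^k\xi_l/l$.*

*Proof.* Both identities follow from $\mathbb E S_k^a=\Gamma(k+a)/\Gamma(k)$. For the last claim and $x>0$,

$$P\big(\log(1+S_k/\xi_0)\le x\big)=\mathbb E\,e^{-S_k/(e^x-1)}=(1-e^{-x})^k.$$

This is the law of the largest of $k$ exponentials, whose spacings are independent exponentials with rates $k,\dots,1$. □

### 2.3. Learning via MIPS

Querying the vectors $(\phi(x_i),G_{i1},\dots,G_{im})$ with $(\theta,e_j)$ returns $H_j(\theta)$ and a state attaining it. The feature vector of that state is a subgradient of $H_j$ at $\theta$. Gradient descent with these samples is therefore a subgradient method for the *frozen objective*

$$\hat L(\theta)=\frac1m\sum_jH_j(\theta)+r(\theta).\tag{3}$$

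Using a random subset of columns at each step gives a stochastic subgradient method for the same objective.

For each realization of the noise, $H_j-\log Z_j$ is bounded in $\theta$, so $\hat L$ attains its minimum. The *learned parameter* $\hat\theta$ is its minimizer of least Euclidean norm. Under a Gaussian prior the minimizer is unique, and it is the limit of the iterates with the usual decreasing step sizes.

#### 2.3.1. Existing Guarantees

Concentration bounds for perturbed maxima (Orabona et al., 2014) and comparisons of the resulting estimators (Balog et al., 2017) concern a fixed model. Other learning methods avoid the dependence by redrawing the noise (Shpakova et al., 2018). Mussmann et al. (2017) do so within MIPS, at the price of retrieving about $\sqrt N$ states per query. Ghoshal & Honorio (2018) prove uniform generalization bounds for perturbation models, with a square-root rate and a logarithmic dependence on the number of outputs.

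Holding random draws fixed is classical in the method of simulated moments (McFadden, 1989; Pakes & Pollard, 1989). That theory is asymptotic. For a fixed unregularized shared model it gives $m\Delta(\hat\theta)\to\chi^2_d/2$ in law, with no uniformity over models.

Finite-sample bounds come from stochastic convex optimization. For features of norm at most $R$ and a $\lambda$-strongly convex regularizer, stability gives expected excess loss $O(R^2/(\lambda m))$ (Shalev-Shwartz et al., 2009). For bounded Lipschitz losses on the unit ball, $\tilde O(d/\epsilon+1/\epsilon^2)$ samples suffice (Carmon et al., 2023). Rates of order dimension over sample size are known for smooth exp-concave losses (Koren & Levy, 2015) and self-concordant losses (Marteau-Ferey et al., 2019). The piecewise linear functions $H_j$ belong to neither class.

#### 2.3.2. Related Techniques

Conditioning on the optimal basis of a random linear program goes back at least to Dyer et al. (1986). Gamma laws for regions determined by finitely many Poisson points are well known in stochastic geometry (Møller & Zuyev, 1996). Theorem 3.1 combines these two ideas.

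The closest analogue of Theorem 3.2 is in scenario optimization, where the number of supporting constraints controls the probability of violating a new constraint (Campi & Garatti, 2008; 2018). There, at most $d$ samples determine the solution. Here all $m$ columns affect it, and the quantity controlled is an excess loss.

## 3. Learning and Inference with Frozen Noise

### 3.1. The Law at the Learned Parameter

Let $B_j$ be the set of states attaining $H_j(\hat\theta)$, and let $B=(B_1,\dots,B_m)$. Column $j$ has $K_j=|B_j|-1$ *ties*, and $D=\sum_jK_j$ is the total. A fixed parameter almost surely has no ties, but minimizing a piecewise linear function creates them.

**Theorem 3.1.** *Almost surely $D\le d$. Conditionally on $(\hat\theta,B)$, the variables $Y_j(\hat\theta)$ are independent, and*

$$Z_j(\hat\theta)\,e^{-H_j(\hat\theta)}\sim\mathrm{Gamma}(1+K_j).\tag{4}$$

*Proof.* Fix nonempty sets of states $b=(b_1,\dots,b_m)$. Put $k_j=|b_j|-1$ and choose $i_j\in b_j$. Describe the noise on these sets by the coordinates

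$$x_j=E_{i_jj},\qquad s_{ij}=G_{ij}-G_{i_jj}\quad(i\in b_j).$$

Since $s_{i_jj}=0$, the vector $s$ has $\sum_jk_j$ free entries. Consider

$$L_b(\theta;s)=\frac1m\sum_j\max_{i\in b_j}\{\theta\cdot\phi_{ij}+s_{ij}\}+r(\theta).$$

Let $A_b$ be the set of $s$ for which $L_b(\cdot\,;s)$ has a least-norm minimizer $\vartheta(s)$ and, at that point, all terms within each maximum are equal. Both $A_b$ and $\vartheta$ are measurable, as one sees by adding a vanishing ridge penalty. For $s\in A_b$ and every state $i$, put

$$w_{ij}(s)=\exp\big(\vartheta(s)\cdot(\phi_{ij}-\phi_{i_jj})\big).$$

We claim that $B=b$ if and only if

$$s\in A_b\quad\text{and}\quad E_{ij}>x_jw_{ij}(s)\ \text{ for all }j\text{ and all }i\notin b_j,\tag{5}$$

and that in this case $\hat\theta=\vartheta(s)$.

Being the least-norm minimizer of a convex function is a local property. Indeed, a local minimizer is global, and the segment towards a minimizer of smaller norm would contain nearby minimizers of smaller norm. If $B=b$, then $\hat L$ and $L_b(\cdot\,;s)$ differ by a constant near $\hat\theta$. Hence $\vartheta(s)=\hat\theta$ and (5) holds. Conversely, (5) says that the maximizers at $\vartheta(s)$ are exactly the sets $b_j$. The two functions then differ by a constant near $\vartheta(s)$, so $\hat\theta=\vartheta(s)$ and $B=b$. This proves the claim.

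The ties give $s_{ij}=\vartheta(s)\cdot(\phi_{i_jj}-\phi_{ij})$ for $i\in b_j$. Thus $A_b$ lies in a linear subspace of dimension at most $d$. Since $s$ has a density, $P(B=b)=0$ when $\sum_jk_j>d$.

On $A_b$ we have $E_{ij}=x_je^{-s_{ij}}=x_jw_{ij}(s)$ for $i\in b_j$. The change of variables in column $j$ has Jacobian $x_j^{k_j}\prod_{i\in b_j}e^{-s_{ij}}$. Given $(x,s)$, the inequalities in (5) hold independently, with probabilities $e^{-x_jw_{ij}(s)}$. The density of $(x,s)$ on the event $B=b$ is therefore

$$\mathbf 1_{A_b}(s)\prod_j\Big[\Big(\prod_{i\in b_j}e^{-s_{ij}}\Big)\,x_j^{k_j}\exp\Big(-x_j\sum_iw_{ij}(s)\Big)\Big],$$

where the inner sum runs over all states of column $j$. On this event $Y_j(\hat\theta)=x_j\sum_iw_{ij}(s)$. Given $B=b$ and $s$, these variables are independent with laws $\mathrm{Gamma}(1+k_j)$. Since $\hat\theta$ is a function of $(b,s)$, the theorem follows. □

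Intuitively, the learner responds only to differences of noise within a column, so it cannot fit the common level of the tied states. With no ties, (4) is the exponential law of Mussmann & Ermon (2016, Theorem 3.1).

### 3.2. Algorithm

In a shared model, Mussmann & Ermon (2016) estimate $Z_\theta^{-1}$ by averaging $e^{-H_j(\theta)}$ over a uniformly random set $J$ of $t$ columns. At $\hat\theta$, the sum should instead be divided by the number of maximizers.

**Algorithm 1** Tie-Corrected Inverse Partition Estimate

> **Input:** exact MIPS structure, learned parameter $\hat\theta$, sample size $t$
> Choose a uniformly random set $J$ of $t$ columns
> **for** $j\in J$: retrieve $H_j(\hat\theta)$ and the set $B_j$ of all maximizers
> Set $T=\sum_{j\in J}|B_j|$
> **Return:** $T^{-1}\sum_{j\in J}e^{-H_j(\hat\theta)}$

**Corollary 3.1.** *In a shared model:*

1. *Given $(\hat\theta,B)$, the uncorrected estimate has mean $(1+D/m)Z_{\hat\theta}^{-1}$.*
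2. *Given $(\hat\theta,B,J)$, Algorithm 1 has mean $Z_{\hat\theta}^{-1}$ and variance $Z_{\hat\theta}^{-2}/T$.*
3. *If $r(\theta)=-\theta\cdot\mu$, then $D=d$ almost surely, unless $\mu$ lies in a finite union of hyperplanes determined by the features and $m$.*

*Proof.* Given $(\hat\theta,B,J)$, the sum $\sum_{j\in J}Y_j(\hat\theta)$ is $\mathrm{Gamma}(T)$. The average of $T$ over $J$ is $t(1+D/m)$. This gives the first two claims.

For the third, optimality places $m\mu$ in $\sum_j\operatorname{conv}\{\phi(x_i):i\in B_j\}$. There are finitely many such polytopes, and each has dimension at most its number of ties. Those with fewer than $d$ ties therefore lie in hyperplanes. □

For example, with $d=200$, $m=100$, generic data and no prior, the uncorrected estimate is three times too large on average. The corrected estimate has variance no larger than that of $t$ fresh columns.

### 3.3. Analysis

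#### 3.3.1. Excess Loss

For independent standard exponentials $\xi_l$, define

$$W_{d,m}=\sum_{l=1}^d\frac{\xi_l}{\lceil l/m\rceil}.$$

This variable is $\mathrm{Gamma}(d)$ when $m\ge d$.

**Theorem 3.2.** *For every model and every $0<\eta<1$,*

$$\mathbb E\big[m\Delta(\hat\theta)\big]\le\mathbb E\,W_{d,m},\qquad \mathbb E\,e^{\eta m\Delta(\hat\theta)}\le\mathbb E\,e^{\eta W_{d,m}}.\tag{6}$$

*In particular,*

$$\mathbb E\,\Delta(\hat\theta)\le\min\Big\{\frac dm,\ \log_2\Big(1+\frac dm\Big)\Big\}.\tag{7}$$

*For $x>0$, each of the following holds with probability at least $1-e^{-x}$:*

$$\Delta(\hat\theta)\le\frac{d+\sqrt{2dx}+x}{m},\qquad \Delta(\hat\theta)\le\frac{2D\log 2+2x}{m}.\tag{8}$$

*Proof.* By (2), $m(L(\theta)-\hat L(\theta))=\sum_j\log Y_j(\theta)$ wherever $r$ is finite. Since $\hat L(\hat\theta)\le\hat L(\theta^*)$,

$$m\Delta(\hat\theta)\le\sum_j\log Y_j(\hat\theta)-\sum_j\log Y_j(\theta^*).\tag{9}$$

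The $Y_j(\theta^*)$ are independent standard exponentials. Taking expectations with Theorem 3.1 and Lemma 2.2 gives

$$\mathbb E\big[m\Delta(\hat\theta)\big]\le\mathbb E\sum_j\sum_{l=1}^{K_j}\frac1l\le\mathbb E D.\tag{10}$$

The two sums in (9) are dependent, so for exponential moments we move them to opposite sides:

$$e^{\eta m\Delta(\hat\theta)}\prod_jY_j(\hat\theta)^{-\eta}\le\prod_jY_j(\theta^*)^{-\eta}.$$

The right side has mean $\Gamma(1-\eta)^m$. On the left, condition on $(\hat\theta,B)$, which fixes $\Delta(\hat\theta)$, and apply the same two results. Cancelling $\Gamma(1-\eta)^m$ leaves

$$\mathbb E\Big[e^{\eta m\Delta(\hat\theta)}\prod_j\prod_{l=1}^{K_j}\Big(1-\frac\eta l\Big)\Big]\le1.\tag{11}$$

List the $D\le d$ pairs $(j,l)$ with $1\le l\le K_j$ in increasing order of $l$. Each value of $l$ occurs at most $m$ times, so the $n$th pair has $l\ge\lceil n/m\rceil$. The double sum in (10) is thus at most $\mathbb EW_{d,m}$, and the double product in (11) is at least $1/\mathbb Ee^{\eta W_{d,m}}$. This proves (6).

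Clearly $\mathbb EW_{d,m}\le d$. Also, $\mathbb EW_{d,m}/m$ is the linear interpolation of the harmonic numbers, evaluated at $d/m$. Since $1/l\le\log_2(1+1/l)$, the $k$th harmonic number is at most $\log_2(1+k)$. Concavity gives (7).

By (6), $\mathbb Ee^{\eta m\Delta(\hat\theta)}\le(1-\eta)^{-d}$. The first bound in (8) is the resulting Chernoff bound (Boucheron et al., 2013, Section 2.4). Taking $\eta=1/2$ in (11) gives $\mathbb E[e^{m\Delta(\hat\theta)/2}2^{-D}]\le1$, and Markov's inequality gives the second. □

The second bound in (8) lets the learner certify its accuracy by counting ties, without computing a partition function.

#### 3.3.2. Effect of a Gaussian Prior

A prior should reduce the number of ties. Let $r(\theta)=\frac\lambda2\|\theta\|^2-\theta\cdot\mu$ with $\lambda>0$. Optimality provides probability vectors $q_{\cdot j}$, supported on $B_j$, such that

$$\lambda\hat\theta=\mu-\frac1m\sum_{i,j}q_{ij}\phi_{ij}.\tag{12}$$

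These weights describe the samples that the learner sees at convergence, and we will show that they are almost surely unique. Their feature means, covariance and effective dimension are

$$c_j=\sum_i\mathbb E[q_{ij}]\phi_{ij},\qquad C=\frac1m\sum_{i,j}\mathbb E[q_{ij}](\phi_{ij}-c_j)(\phi_{ij}-c_j)^\top,\qquad d_\lambda=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big).$$

**Theorem 3.3.** *Under a Gaussian prior, $\mathbb ED\le4d_\lambda$ and $\mathbb E\Delta(\hat\theta)\le4d_\lambda/m$.*

The bound can be checked from the features alone. Suppose they all lie within distance $\rho$ of a $k$-dimensional subspace. Splitting the trace between this subspace and its complement gives $d_\lambda\le k+\rho^2/\lambda$. The case $k=0$ recovers the stability rate $R^2/(\lambda m)$.

#### 3.3.3. Effect of Approximate MIPS

If a query at $\theta$ returns a state $i$ with additive error at most $c$, then $H_j(\theta')\ge H_j(\theta)-c+(\theta'-\theta)\cdot\phi_{ij}$ for all $\theta'$. Such approximate subgradients are only guaranteed to minimize $\hat L$ to within about $c$. The next bound holds for all parameters simultaneously, so it covers approximate search as well as early stopping.

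**Theorem 3.4.** *Let $0<\eta\le1/2$ and $x>0$. With probability at least $1-e^{-x}$, every $\theta$ with $r(\theta)<\infty$ satisfies*

$$(1-\eta)\Delta(\theta)\le\hat L(\theta)-\min\hat L+\frac{d\log(mN^3)+x}{\eta m}.\tag{13}$$

Optimization error thus passes to the true loss with a factor as close to 1 as desired, and the rate remains $1/m$ up to a logarithm. Theorems 3.3 and 3.4 are proved in the appendix.

## 4. Worst-case Models

We test the bounds on two families of models in which the minimizers of $\hat L$ can be written down.

### 4.1. Rare States

**Theorem 4.1.** *Fix $d,m\ge1$. Over conditional models, the supremum of each left side in (6) equals the corresponding right side. Over shared models,*

$$\sup\mathbb E\,\Delta(\hat\theta)\ge\sum_{l=m}^{m+d-1}\frac1l\ge\log\Big(1+\frac dm\Big).\tag{14}$$

*Both statements already hold for unregularized maximum likelihood.*

*Proof.* Take the shared model with features $\phi_0=0$ and $\phi_i=e_i$ for $1\le i\le d$. Let each nonzero state have empirical frequency $\epsilon<1/(dm)$, so that $r(\theta)=-\epsilon\sum_i\theta_i$. Put $\tau_i=\min_jE_{ij}/E_{0j}$.

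At $\theta_i=\log\tau_i$, state 0 attains the maximum in every column, and each other state ties with it in some column. Moving from this point by $h$ increases $\hat L$ by at least

$$\frac1m\max_i(h_i)_+-\epsilon\sum_ih_i,$$

which is positive for $h\ne0$. Hence $\hat\theta_i=\log\tau_i$.

The minimum of $L$ is the entropy of the data, which tends to zero with $\epsilon$. Therefore

$$\Delta(\hat\theta)\longrightarrow\log\Big(1+\sum_i\tau_i\Big)\quad\text{as }\epsilon\to0.$$

Given the $E_{0j}$, the $\tau_i$ are independent exponentials with rate $S=\sum_jE_{0j}\sim\mathrm{Gamma}(m)$. The limit is thus $\log((S+S')/S)$, with $S'\sim\mathrm{Gamma}(d)$ independent of $S$. Lemma 2.2 and Fatou's lemma give (14).

For conditional models, divide the $d$ coordinates into $m$ blocks, possibly empty, whose sizes $k_j$ differ by at most one. Give column $j$ the zero feature and the basis vectors of block $j$, and take $r(\theta)=-(\epsilon/m)\sum_i\theta_i$. Both $mL$ and $m\hat L$ split into independent one-column copies of the first example. By Lemma 2.2, $m\Delta(\hat\theta)$ converges almost surely to a variable distributed as $\sum_j\sum_{l\le k_j}\xi_{jl}/l$, with independent standard exponentials $\xi_{jl}$. This is the law of $W_{d,m}$. Fatou's lemma and (6) finish the proof. □

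For shared models, the worst-case expected excess loss therefore lies between $\ln(1+d/m)$ and $\log_2(1+d/m)$ nats. The bounds (6) and (14) agree exactly when $d=1$ or $m=1$, and their ratio tends to 1 as $d/m\to0$. The worst case is then twice the value $d/(2m)$ suggested by fixed-model asymptotics. Guaranteeing loss $\epsilon$ requires $m\ge d/(e^\epsilon-1)\ge d/\epsilon-d/2$.

### 4.2. Adversarial Minimizers

**Theorem 4.2.** *Let $b,m\ge1$ and $n\ge2$. There is a shared model with $d=3b$ and $N=bn+1$ in which, with probability at least $1/5$, some exact minimizer $\theta$ of $\hat L$ satisfies*

$$\Delta(\theta)\ge\log\Big(1+\frac{d\log n}{13m}\Big).$$

*Proof.* State 0 has feature zero and is the only state observed in the data. For $a\le b$ and $i\le n$, state $(a,i)$ has feature $(1,i,i^2)$ in the $a$th block of three coordinates and zero elsewhere. Constrain $\theta$ to the ball of radius $\rho$ about the origin. Then $\min L\to0$ as $\rho\to\infty$.

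Put $\tau_{ai}=\min_jE_{(a,i)j}/E_{0j}$. A feasible $\theta$ with $e^{\theta\cdot\phi_{(a,i)}}\le\tau_{ai}$ for all $(a,i)$ attains the lower bound $m^{-1}\sum_jG_{0j}$ on $\hat L$, and so is a minimizer. Let $i_a$ maximize $\tau_{ai}$, and choose $\theta$ such that

$$\theta\cdot\phi_{(a,i)}=\log\tau_{ai_a}-A(i-i_a)^2.$$

For large enough $A$, depending on the noise, all the required inequalities hold. Moreover, $\log Z_\theta\ge\log(1+\sum_a\tau_{ai_a})$.

With probability at least $1/2$, $S=\sum_jE_{0j}\le2m$. Given such an $S$, the events $\tau_{ai_a}\ge(\log n)/(2m)$ are independent, and each has probability at least $1-(1-1/n)^n>1/2$. At least half of them then occur with probability at least $1/2$. Hence $\sum_a\tau_{ai_a}\ge d\log n/(12m)$ with probability at least $1/4$.

The point $\theta$ does not depend on $\rho$, so it is feasible with probability tending to 1 as $\rho\to\infty$. A sufficiently large $\rho$ gives the claim. □

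Even in three dimensions, and for any $m$, some minimizers can be arbitrarily bad when $N$ is large. No guarantee based only on the optimization error can omit the $\log N$ in (13). Theorem 3.2 avoids it because the choice among minimizers is made by a strictly convex criterion fixed in advance.

## 5. Conclusion

Reusing Gumbel noise during learning has an effect that can be computed exactly. Each tie at the learned parameter adds one unit of gamma shape and at most $1/m$ to the expected excess loss. This yields a finite-sample counterpart of the parameter-counting correction of Akaike (1974). It also shows that about $d/\epsilon$ stored columns are necessary and sufficient for accuracy $\epsilon$, however many states the model has.

Two questions remain open. For shared models with $d,m\ge2$, we determine the worst case only within a factor of $1/\ln2$. We also do not know whether the finite iterates of gradient descent, as opposed to arbitrary approximate minimizers, can avoid the logarithm in Theorem 3.4.

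## 6. Appendix

### 6.1. Proof of Theorem 3.3

**Theorem 3.3.** *Under a Gaussian prior, $\mathbb ED\le4d_\lambda$ and $\mathbb E\Delta(\hat\theta)\le4d_\lambda/m$.*

The proof uses integration by parts in the manner of Stein (1981). A related count of kinks serves as the degrees of freedom in kernel quantile regression (Li et al., 2007).

*Proof.* By (10), it suffices to bound $\mathbb ED$. We show that many ties make $q$ very sensitive to the noise, whereas its average sensitivity is bounded.

*Step 1: the derivative of $q$.* For an array $u$, write $\Phi u=\sum_{i,j}u_{ij}\phi_{ij}$. For a pattern $b$, let $U_b$ be the space of arrays supported on $b$ whose columns sum to zero. Then $\dim U_B=D$. The states within each $b_j$ have equal scores at $\theta$ exactly when

$$u\cdot G+\theta\cdot\Phi u=0\quad\text{for all }u\in U_b.\tag{15}$$

If $\Phi u=0$ for some nonzero $u\in U_b$, then $B=b$ forces the null event $u\cdot G=0$. We may therefore consider only patterns for which $\Phi$ is injective on $U_b$.

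Choose a basis $(u_l)$ of $U_b$ such that the vectors $y_l=\Phi u_l$ are orthonormal. On the event $B=b$, write $q=q^0+\sum_l\zeta_lu_l$, where $q^0$ is a fixed array supported on $b$ with column sums one. Substituting (12) into (15) gives $\zeta_l=\lambda m\,u_l\cdot G+\text{constant}$. So $q$ is unique and equals an affine function $q^b(G)$, with

$$\frac{\partial q^b_{ij}}{\partial G_{ij}}=\lambda m\sum_l(u_l)_{ij}^2.\tag{16}$$

For $i\in b_j$, the function $q^b_{ij}$ equals 1 if $|b_j|=1$ and is nonconstant otherwise. Hence $q_{ij}>0$ for all $i\in B_j$, almost surely.

At such a $G$, perturb the noise slightly, keep the formula $q^b$, and define $\theta$ by (12). The weights remain nonnegative, (15) holds by construction, and all other states still lose strictly. The optimality conditions therefore persist, so (16) is the derivative of $q$ itself almost everywhere.

*Step 2: the average derivative.* Let $g(G)=\min_\theta m\hat L(\theta)$. Bound each maximum below by its $q$-average and use (12). This gives $g(G')\ge g(G)+q\cdot(G'-G)$ for all $G'$. Adding the same inequality with $G$ and $G'$ exchanged shows that $q_{ij}\in[0,1]$ is nondecreasing in $G_{ij}$ when the other entries are fixed.

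The Gumbel density satisfies $f(v)\le P(G_{ij}>v)$, because $ze^{-z}\le1-e^{-z}$ for $z=e^{-v}$. Conditionally on the other entries,

$$\int q_{ij}'(v)f(v)\,dv\le\int q_{ij}'(v)P(G_{ij}>v)\,dv=\mathbb E\int_{-\infty}^{G_{ij}}q_{ij}'(v)\,dv\le\mathbb E\,q_{ij}.\tag{17}$$

Define the deterministic quantities

$$M=\lambda(C+\lambda I)^{-1},\qquad z_{ij}=M^{1/2}(\phi_{ij}-c_j).$$

Then $0\prec M\preceq I$, $\operatorname{tr}(I-M)=d_\lambda$ and $\operatorname{tr}(MC)=\lambda d_\lambda$. Rotate the basis $(u_l)$ of $U_B$ so that it also diagonalizes the quadratic form $\sum_{i,j}\|z_{ij}\|^2u_{ij}^2$, and let $\alpha_l$ be the value of this form at $u_l$. The $y_l$ remain orthonormal. Multiplying (17) by $\|z_{ij}\|^2$, summing, and using (16) gives

$$\lambda m\,\mathbb E\sum_l\alpha_l\le\sum_{i,j}\|z_{ij}\|^2\,\mathbb Eq_{ij}=m\lambda d_\lambda.\tag{18}$$

*Step 3: counting ties.* Put $\beta_l=y_l^\top My_l\in(0,1]$. Orthonormality of the $y_l$ gives $\sum_l\beta_l\ge D-d_\lambda$. Since the columns of $u_l$ sum to zero, $M^{1/2}y_l=\sum_{i,j}(u_l)_{ij}z_{ij}$. In particular, $\alpha_l>0$.

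There are at most $2D$ pairs $(i,j)$ with $i\in B_j$ and $K_j\ge1$. Let $A$ have one column $z_{ij}/\|z_{ij}\|$ for each such pair, taken to be zero if $z_{ij}=0$. The vectors $v_l$ with entries $\|z_{ij}\|(u_l)_{ij}/\sqrt{\alpha_l}$ are orthonormal, and $\|Av_l\|^2=\beta_l/\alpha_l$. Hence $\sum_l\beta_l/\alpha_l\le\|A\|_F^2\le2D$.

By the inequality of arithmetic and geometric means, $\beta_l\le\sqrt{\beta_l}\le\alpha_l+\beta_l/(4\alpha_l)$. Summing over $l$,

$$D-d_\lambda\le\sum_l\alpha_l+\frac D2.$$

Taking expectations and applying (18) gives $\mathbb ED\le4d_\lambda$. □

### 6.2. Proof of Theorem 3.4

We first compare two fixed parameters in one column. The calculation resembles that of the Poisson matching lemma (Li & Anantharam, 2021). Its conclusion is an exponential moment condition of the kind used to prove fast rates (van Erven et al., 2015).

**Lemma 6.1.** *Let $p,p'$ be positive probability vectors and let $E_i$ be independent standard exponentials. Put $Y=\min_iE_i/p_i$, $Y'=\min_iE_i/p'_i$ and $V=\log(Y'/Y)$. For $0\le\eta\le1$,*

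$$\mathbb Ee^{\eta V}\le1+\eta^2\,\mathrm{KL}(p\,\|\,p').$$

*Proof.* Put $\ell_i=\log(p_i/p_i')$, and let $I$ attain $Y$. For $v>0$, the event $V>v$ requires $\ell_I>v$. When this holds, Lemma 2.1 shows that its probability given $(I,Y)$ is

$$\exp\Big(-Y\sum_i(e^vp_i'-p_i)_+\Big)\le e^{-Y(e^v-1)}.$$

Averaging over $(I,Y)$, and then exchanging the roles of $p$ and $p'$, gives

$$P(V>v)\le e^{-v}\sum_{i:\ell_i>v}p_i,\qquad P(V<-v)\le e^{-v}\sum_{i:\ell_i<-v}p_i'.$$

Let $h(v)=e^{\eta v}-1-\eta v$. For $v\ge0$ we have $0\le h'(v)\le\eta^2(e^v-1)$ and $0\le-h'(-v)\le\eta^2v$. Since $\mathbb EV=0$,

$$\mathbb Ee^{\eta V}-1=\mathbb Eh(V)\le\eta^2\sum_{\ell_i>0}p_i\int_0^{\ell_i}(1-e^{-v})\,dv+\eta^2\sum_{\ell_i<0}p_i'\int_0^{-\ell_i}ve^{-v}\,dv.$$

In either sum, the term for state $i$ equals $p_i\ell_i-p_i+p_i'$. These terms add up to $\mathrm{KL}(p\,\|\,p')$. □

**Theorem 3.4.** *Let $0<\eta\le1/2$ and $x>0$. With probability at least $1-e^{-x}$, inequality (13) holds for every $\theta$ with $r(\theta)<\infty$.*

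*Proof.* For all $\theta\in\mathbb R^d$, define

$$V_j(\theta)=\log\frac{Y_j(\theta)}{Y_j(\theta^*)},\qquad\kappa_j(\theta)=\mathrm{KL}(P_{j,\theta^*}\|P_{j,\theta}),\qquad F(\theta)=\sum_j\big(V_j(\theta)-\eta\kappa_j(\theta)\big).$$

We have

$$\kappa_j(\theta)=\log Z_j(\theta)-\log Z_j(\theta^*)-(\theta-\theta^*)\cdot\nabla\log Z_j(\theta^*).$$

By optimality, $-m^{-1}\sum_j\nabla\log Z_j(\theta^*)$ is a subgradient of $r$ at $\theta^*$. Hence $\sum_j\kappa_j(\theta)\le m\Delta(\theta)$. Wherever $r$ is finite, it follows that

$$F(\theta)/m\ge(1-\eta)\Delta(\theta)-\big(\hat L(\theta)-\hat L(\theta^*)\big).$$

Since $\hat L(\theta^*)\ge\min\hat L$, Markov's inequality reduces the theorem to

$$\mathbb E\sup_\theta e^{\eta F(\theta)}\le(mN^3)^d.\tag{19}$$

A minimum is at most a weighted average, so $Y_j(\theta)\le\sum_iE_{ij}$. Thus, for all $\theta$,

$$V_j(\theta)\le\bar V_j:=\log\frac{\sum_iE_{ij}}{Y_j(\theta^*)}.$$

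If column $j$ has $N_j$ states, Lemmas 2.1 and 2.2 show that $\bar V_j$ has the law of $\sum_{l<N_j}\xi_l/l$. As $\eta\le1/2$,

$$\mathbb Ee^{\eta\bar V_j}=\prod_{l<N_j}\Big(1-\frac\eta l\Big)^{-1}\le\prod_{l<N_j}\frac{l+1}{l}\le N.\tag{20}$$

The function $F$ depends on $\theta$ only through its projection onto the span of the differences $\phi_{ij}-\phi_{i'j}$. Restrict $\theta$ to this span, of dimension $d'\le d$. If $d'=0$, then $F=0$ and (19) is immediate.

Otherwise, cover the span by the polyhedra obtained by specifying a maximizer in every column. None of them contains a line, since its direction would be orthogonal to all the differences. On each polyhedron, $F$ is bounded above by $\sum_j\bar V_j$. It is also convex there, being $(1-\eta)\sum_j\log Z_j$ plus an affine function. A finite convex function bounded above on a nonempty polyhedron without lines attains its maximum at a vertex (Rockafellar, 1970, Corollary 32.3.4).

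Each vertex solves $d'$ linearly independent equations of the form

$$\theta\cdot(\phi_{ij}-\phi_{i'j})=G_{i'j}-G_{ij}.$$

There are at most $(mN^2)^d$ such systems. Fix one. Its solution $\theta_0$ depends only on the noise in a set $J$ of at most $d$ columns. Conditionally on those columns, Lemma 6.1 bounds the mean of $e^{\eta(V_j(\theta_0)-\eta\kappa_j(\theta_0))}$ by 1 for each $j\notin J$, and these factors are independent. For $j\in J$, use $V_j\le\bar V_j$, $\kappa_j\ge0$ and (20). Together these give $\mathbb Ee^{\eta F(\theta_0)}\le N^d$. Summing over all systems proves (19). □
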